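# What non-overlapping mixtures buy: exact asymptotics of mean field variational inference in sparse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-and-slab regression can be fit by mean field variational inference in two ways. The naive scheme treats an auxiliary inclusion variable as independent of its coefficient. The mixture scheme uses factors that are non-overlapping mixtures of a point mass and a Gaussian. I determine the exact asymptotic error of both schemes for Gaussian designs and a correctly specified prior, with $k$ expected effects among $P$ variables and effect sizes comparable to the detection threshold. With $L=\log(P/k)$, a single two-variable convex program gives the risk, reported variance and number of false discoveries at every sample size $N\gg kL$. Both schemes have a sharp phase transition at order $kL^2/\log L$. Below it they declare order $k$ null variables to be almost certainly active, and their risk rises to as much as twice the Bayes risk. Their risk curves agree after rescaling $N$ by two, so non-overlapping mixtures are worth exactly a doubling of the sample size. Even once its mean is optimal, the mixture scheme reports half of the posterior variance while $N\ll kL^2$. It reports the correct total variance if and only if $N\gg kL^2$.

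## 1 Introduction

Spike-and-slab priors are a standard way to express sparsity, and mean field variational inference (VI) is a standard way to fit them at scale. VI maximizes the evidence lower bound (ELBo) over product distributions, and its answer depends on what is assumed to factorize. Spence [1] showed that mixtures of exponential families with disjoint supports are again exponential families and can remain conjugate. This explains why an inclusion variable and its coefficient can share one factor, as in [2, 3]. In his polygenic score simulations that scheme was as accurate as Markov chain Monte Carlo, while the auxiliary-variable scheme was not. His analysis of the difference covers a single coefficient. It leaves open how much the mixture scheme gains in high dimensions, and when it can replace the posterior.

Existing theory does not resolve these questions. For sparse models it gives contraction rates [5], recently also for approximate maximizers [6] and mixtures of products [7]. Rates hold up to constants, and here the constants are what distinguish the methods. Mukherjee and Sen [8] give conditions for the ELBo to be correct to leading order, which for Gaussian designs cover $P=o(N)$. The closest result is due to Qiu [9], who finds exact asymptotics when $N$ is proportional to $P$. That analysis requires a convex variational objective, which fails for a very sparse prior with detectable effects. Other work studies the Thouless–Anderson–Palmer (TAP) correction to mean field in the proportional regime [10, 11]. Spurious mean field structure has been proved to occur in topic models [12].

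Here I solve the sparse, non-convex problem for both schemes and compare each with the exact posterior. Competing fits have the same ELBo to leading order, so the proof computes the next order. The upper bound uses a change of measure of PAC-Bayes type [13]. The lower bound adapts the greedy encoder for sparse regression codes [14].

Section 2 describes the model, Section 3 states the theorems, and Section 4 evaluates them. The proofs are in the Appendix.

## 2 A Motivating Example

Consider the LDpred model for polygenic scores [4], with the Wishart correlation matrix used in [1] and the noise variance scaled to one. Let $G$ be an $N\times P$ matrix of independent $\mathcal N(0,1/N)$ entries, and let

$$\beta^*_j\overset{\text{i.i.d.}}{\sim}(1-\pi)\delta_0+\pi\mathcal N(0,\sigma_1^2),\qquad y=G\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_N),$$

with $G,\beta^*,\varepsilon$ independent. The summary statistics are $X=G^TG$ and $\hat\beta=G^Ty\sim\mathcal N(X\beta^*,X)$. Write $\Pi$ for the prior and $\Pi_y$ for the posterior, and set

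$$k=\pi P,\qquad L=\log(1/\pi),\qquad \ell=\log L,\qquad D=kL^2/N .$$

Throughout, $P\to\infty$ and, for a fixed $\theta>0$,

$$\sigma_1^2=2\theta L,\qquad L\to\infty,\qquad k/\log P\to\infty,\qquad N/(kL)\to\infty. \tag{1}$$

The detection threshold is $t=\sqrt{2L}$, so a constant fraction of the effects lies on each side of it. The last condition in (1) is the usual sample size requirement for sparse regression, and allows $N\ll P$.

The **mixture scheme** maximizes the ELBo over products of factors

$$Q_j=(1-\alpha_j)\delta_0+\alpha_j\mathcal N(\mu_j,\tau_j^2). \tag{2}$$

By conjugacy, this is the same as maximizing over all product distributions of $\beta$. The **naive scheme** replaces the spike by $\mathcal N(0,\sigma_0^2)$, separates each inclusion variable from its coefficient, and lets $\sigma_0\downarrow0$. Appendix A shows that this amounts to restricting (2) to $\alpha_j\in\{0,1\}$.

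I also allow the model to be fit with an inflated noise variance $\sigma_e^2=1+2bkL/N$, where $b\ge0$ is fixed. Up to an affine transformation, the ELBo is

$$\mathcal E_b(Q)=-\tfrac12\mathbb E_Q\|y-G\beta\|^2-\sigma_e^2\,\mathrm{KL}(Q\|\Pi).$$

The correctly specified case is $b=0$.

Effects below $t$ cannot be located, but they leave excess variance in the residual. A product distribution can absorb this excess in two ways. It can spread small inclusion probabilities over many null variables, which I call *diffuse*. It can also commit to some null variables, which I call *frozen*. The naive scheme has only the second option.

## 3 The exact error of mean field VI

Let $U\sim\mathcal N(0,\theta)$ and define

$$a=\mathbb E[U^2;|U|<1],\qquad M(\lambda)=\mathbb E[e^{\lambda U^2}-1;|U|<1],\qquad I(s)=\sup_{\lambda\in\mathbb R}\{\lambda s-M(\lambda)\}.$$

The function $I$ is continuous and strictly convex on $[0,\infty)$, with minimum $I(a)=0$ and with $I(0)=\mathbb P(|U|<1)$. Both schemes are governed by the strictly convex function

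$$\boxed{J_b(h,s)=D\big[(a-b-h-s)^2+s^2\big]+\ell h+I(s).}$$

**Theorem 1.** *Assume (1). For the mixture scheme, let $(h_*,s_*)$ minimize $J_b$ over $h,s\ge0$. For the naive scheme, let it minimize $J_b$ over $h\ge0$, $s=0$. Every ELBo maximizer $Q$ of the corresponding scheme satisfies, for each fixed $c\in(0,1)$,*

$$\frac{\|\mathbb E_Q\beta-\beta^*\|^2}{2kL}=a+h_*+o_{\mathbb P}(1),\qquad \frac{\sum_j\mathrm{Var}_Q(\beta_j)}{2kL}=s_*+o_{\mathbb P}(1),$$

$$\frac{\#\{j:\beta_j^*=0,\ Q(\beta_j\ne0)>c\}}{k}=h_*+o_{\mathbb P}(1).$$

In units of $2kL$, the squared norm of the undetectable effects is $a$, while $h$ and $s$ are the amounts assigned to frozen and diffuse null variables. The first square in $J_b$ charges for variance left unexplained. The term $Ds^2$ is the cost of making the diffuse variables independent, and corresponds to the leading term of the TAP correction. Each frozen variable costs $\ell$. Finally, $I(s)$ is the cost of changing the diffuse mass from its value under an orthogonal design.

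The next theorem supplies the benchmark.

**Theorem 2.** *Assume (1). With $\Pi_y$ in place of $Q$, the three quantities in Theorem 1 converge in probability to $a$, $a$ and $0$. For $b=0$, every maximizer $Q$ of either scheme satisfies*

$$\mathrm{KL}(Q\|\Pi_y)=kJ_0(h_*,s_*)+o_{\mathbb P}\big(k(1+D)\big).$$

Threshold formulas for the Bayes risk under vanishing sparsity are known in related models [15]. I prove the version needed here because the divergence formula uses the details of its proof.

## 4 Explicit results

### 4.1 Polygenic scores

The excess prediction error of a polygenic score is proportional to $\|\mathbb E_Q\beta-\beta^*\|^2$. Set

$$N_*=akL^2/\log L .$$

**Corollary 1.** *Let $b=0$ and $N/N_*\to r\in[0,\infty]$. The following limits hold in probability, the last row for $0<r<\infty$. Here $f(r)=1-r/2$ for $r\le1$ and $f(r)=1/(2r)$ for $r\ge1$.*

| | Posterior | Mixture scheme | Naive scheme |
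|---|---|---|---|
| Squared error $/(2akL)$ | $1$ | $1+(1-r)_+$ | $1+(1-r/2)_+$ |
| False discoveries $/(ak)$ | $0$ | $(1-r)_+$ | $(1-r/2)_+$ |
| KL to the posterior $/(ak\ell)$ | $0$ | $f(r)$ | $f(r/2)$ |

*Proof.* For finite $r$, $J_0/D$ converges locally uniformly to $(a-h-s)^2+s^2+arh$. Its minimizer is $h=a(1-r)_+$, $s=a\min(r,1)/2$. Subject to $s=0$, it is $h=a(1-r/2)_+$. For $r=\infty$, the derivative of $J_0$ in $h$ is eventually positive, so $h_*=0$. Apply Theorems 1 and 2. ∎

In every row, the naive scheme with $2N$ samples matches the mixture scheme with $N$ samples.

The false discoveries cannot be removed by a stricter fixed cutoff. Lemma 3(i) below shows that there are $k(\mathbb P(|U|>1)+o_{\mathbb P}(1))$ true discoveries. For $\theta=1$ and $r=0$, about 38.5% of the variables with inclusion probability above 0.99 are therefore null in the limit. This happens at the global optimum, with the correct prior and likelihood.

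### 4.2 Posterior uncertainty

**Corollary 2.** *For the mixture scheme with $b=0$, the ratio of total variational variance to total posterior variance converges in probability to:*

- *$\min(r,1)/2$, if $D\to\infty$ and $N/N_*\to r\in[0,\infty]$;*
- *$M'(\lambda)/a\in(1/2,1)$, if $D\to d\in(0,\infty)$, where $\lambda=2d(a-2M'(\lambda))$;*
- *$1$, if $D\to0$.*

*Proof.* Finite $r$ was treated above. Otherwise $h_*=0$ eventually, and $I'(s_*)=2D(a-2s_*)$. This forces $a/2<s_*<a$ and gives the three limits, since $I'$ is the inverse of $M'$. ∎

Thus the total variance is correct exactly when $N\gg kL^2$. In that case the mixture scheme has divergence $o_{\mathbb P}(k)$ from the posterior, while the naive scheme has divergence asymptotic to $k\,\mathbb P(|U|<1)$.

Inflating the noise variance repairs the mean. If $b\ge a$ then $h_*=0$, so both schemes attain the Bayes risk for all $N\gg kL$. When $N\ll kL^2$, however, this choice also gives $s_*\to0$, and the fit reports a vanishing fraction of its uncertainty.

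## 5 Discussion

Non-overlapping mixtures halve the sample size at which mean field VI predicts optimally, because they can hold some undetectable signal in diffuse form. Independence limits them to at most half of that signal when $N\ll kL^2$. Richer coordinatewise factors cannot help, since the mixture scheme is already optimal among all product distributions.

The simulations in [1] have $D\approx0.2$, on the side where the mixture scheme is close to the posterior. The gap observed there for the naive scheme is not explained by these theorems, which concern global maximizers and large $L$. Since $\log L$ grows slowly, $N_*$ should not be read as a numerical prediction for small problems.

The results do not cover the path of coordinate ascent, correlated designs, or a spike with a tuned positive variance. For $N\ll N_*$, the error term in the divergence formula can exceed its main term. Theorem 1 remains exact in that range.

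## Broader Impact

This work is theoretical. Variational inclusion probabilities are used to choose genetic variants for follow-up, and the results show that they can be confidently wrong under a correct model. Good predictive accuracy also does not show that the reported uncertainty is reliable.

## Appendix A. Analysis of the naive scheme as $\sigma_0\downarrow0$

Fix the data. A naive factor consists of a Bernoulli$(\alpha)$ variable and an independent $q=\mathcal N(m,v)$. The expected log likelihood is bounded above and depends continuously on the pairs $(m,v)$ alone. Writing $\mathrm{kl}$ for the Bernoulli divergence, the factor pays the penalty

$$\mathrm{kl}(\alpha\|\pi)+\alpha\,\mathrm{KL}(q\|\mathcal N(0,\sigma_1^2))+(1-\alpha)\,\mathrm{KL}(q\|\mathcal N(0,\sigma_0^2)).$$

Along maximizers this penalty is bounded, and hence so is $(m,v)$. Pass to a convergent subsequence.

If $(m,v)\to(0,0)$, the divergence from the slab is unbounded. Then $\alpha\to0$ and the limiting penalty is at least $\mathrm{KL}(\delta_0\|\Pi_j)$. Otherwise the divergence from the spike is unbounded. Then $\alpha\to1$ and the limiting penalty is at least $\mathrm{KL}(q\|\Pi_j)$, evaluated at the limit of $q$.

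These values are attained by $\alpha=0$, $q=\mathcal N(0,\sigma_0^2)$ and by $\alpha=1$, respectively. So every limit point maximizes $\mathcal E_b$ over (2) with $\alpha_j\in\{0,1\}$.

## Appendix B. Proof of Theorem 1

Put $\Delta=k(1+D)$. Random $o$ and $O$ terms are in probability, and bounds with a constant $C$ hold with probability tending to one. Constants may change from line to line. By (1),

$$\Delta=o(kL),\qquad kL\sqrt{(\log P)/N}=o(\Delta).$$

Standard Gaussian bounds give $\max_j|X_{jj}-1|=O(\sqrt{(\log P)/N})$. They also show that all submatrices formed by $Ck$ columns of $G$ have singular values $1+o(1)$. I repeatedly use the entropy inequality and its consequence for events:

$$\mathbb E_Qf\le\mathrm{KL}(Q\|\nu)+\log\mathbb E_\nu e^f,\qquad Q(B)\le\frac{\mathrm{KL}(Q\|\nu)+\log2}{\log(1/\nu(B))}. \tag{3}$$

Let $\mathcal S$ be the support of $\beta^*$. Split $\beta^*=\beta^>+\beta^<$ into its entries above and below $t$ in absolute value. By the law of large numbers, $|\mathcal S|\sim k$, $\|\beta^*\|^2\sim2\theta kL$ and $\|\beta^<\|^2\sim2akL$. A vector subscripted by a set has its other entries replaced by zero. Write

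$$x=\beta-\beta^*,\quad m=\mathbb E_Q\beta,\quad w=m-\beta^*,\quad v_j=\mathrm{Var}_Q\beta_j,\quad T(Q)=\mathbb E_Q\|\beta\|^2.$$

### B.1 Comparison with an orthogonal design

Let $g=\sqrt N\,G^T\varepsilon/\|\varepsilon\|$. Let $H$ be the $(N-1)\times P$ matrix of the columns of $G$ projected onto an orthonormal basis of $\varepsilon^\perp$. Then $g\sim\mathcal N(0,I_P)$, the entries of $H$ are independent $\mathcal N(0,1/N)$, and $\beta^*,\varepsilon,g,H$ are independent. With $W=H^TH-(1-1/N)I_P$,

$$-\tfrac12\|y-G\beta\|^2=-\tfrac12\|\varepsilon\|^2+\langle g,x\rangle-\tfrac12\|x\|^2+F(x),$$

$$F(x)=\Big(\frac{\|\varepsilon\|}{\sqrt N}-1\Big)\langle g,x\rangle-\frac{\langle g,x\rangle^2}{2N}-\frac12x^TWx+\frac{\|x\|^2}{2N}.$$

The first two terms of $F$ sum to at most $(\|\varepsilon\|-\sqrt N)^2/2=O(1)$.

Define $R(d\beta)\propto e^{\langle g,x\rangle-\|x\|^2/2}\Pi(d\beta)$, the posterior given $u=\beta^*+g$. It is a product of factors $R_j=(1-\rho_j)\delta_0+\rho_j\mathcal N(\kappa u_j,\kappa)$, where $\kappa=\sigma_1^2/(1+\sigma_1^2)$ and

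$$\frac{\rho_j}{1-\rho_j}=\omega(u_j),\qquad\omega(z)=\frac{\pi\,e^{\kappa z^2/2}}{(1-\pi)\sqrt{1+\sigma_1^2}}\le e^{z^2/2-L}.$$

Put $K(Q)=\mathrm{KL}(Q\|R)=\sum_jK_j$ and $Z=\int e^{-\|y-G\beta\|^2/2}d\Pi$. For a random $c_R$ not depending on $Q$,

$$Z=e^{c_R}\mathbb E_Re^{F(x)},\qquad \mathcal E_0(Q)=c_R-K(Q)+\mathbb E_QF(x). \tag{4}$$

Since $F$ has Hessian $I_P-X$, a product $Q$ has $\mathbb E_QF(x)=F(w)-\frac12\sum_j(X_{jj}-1)v_j$.

Call $Q$ *regular* if $\tau_j^2\le2$ and $(1-\alpha_j)\mu_j^2\le8L$ for all $j$, taking $\mu_j=0$, $\tau_j=1$ when $\alpha_j=0$. Maximizers of both schemes are regular. Indeed, $\tau_j^{-2}=X_{jj}/\sigma_e^2+\sigma_1^{-2}=1+o(1)$ whenever $\alpha_j>0$. In the mixture scheme the coordinate update also gives

$$\frac{\alpha_j}{1-\alpha_j}=\frac{\pi\tau_j}{(1-\pi)\sigma_1}e^{\mu_j^2/(2\tau_j^2)},$$

so $(1-\alpha_j)\mu_j^2=o(1)$ if $\mu_j^2>8L$. Every regular $Q$ satisfies

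$$\mathrm{Var}_Q(\beta_j^2)\le CL\,\mathbb E_Q\beta_j^2,\qquad \mathbb E_Qe^{\|\beta\|^2/L}\le e^{CT(Q)/L}. \tag{5}$$

The first bound follows by conditioning on whether $\beta_j=0$. For the second, $\mathbb E_Qe^{\beta_j^2/L}\le1-\alpha_j+\alpha_je^z$ with $z=2(\mu_j^2+\tau_j^2)/L$. Either $z\le33$ or $\alpha_j\ge1/2$, and in both cases this is at most $e^{C\alpha_jz}$.

**Lemma 1.** *If $A$ is symmetric, does not depend on $H$, and has $\|A\|_F\le CkL$, then*

$$\log\mathbb E_He^{-\langle W,A\rangle/2}\le\|A\|_F^2/(4N)+o(\Delta). \tag{6}$$

*Now let $\nu$ be a law for $\beta$ and possibly some labels. Let $A$ be a symmetric matrix-valued function of these variables, with nuclear norm $\|A\|_*\le C(\|\beta\|^2+kL)$. Suppose neither depends on $H$. For a large constant $C'$, uniformly over laws $\tilde Q$ whose $\beta$-marginal is regular with $T\le CkL$,*

$$-\tfrac12\langle W,\mathbb E_{\tilde Q}A\rangle\le\mathrm{KL}(\tilde Q\|\nu)+\frac{\mathbb E_{\tilde Q}\big[\|A\|_F^2;\ \|\beta\|^2\le C'kL\big]}{4N}+o(\Delta).$$

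*Proof.* If $\lambda_i$ are the eigenvalues of $A$, the left side of (6) is $\frac{N-1}2\sum_i[\lambda_i/N-\log(1+\lambda_i/N)]$. Since $\max_i|\lambda_i|=o(N)$, (6) follows.

Let $A'=A\mathbf 1\{\|\beta\|^2\le C'kL\}$ and $f=-\frac12\langle W,A'\rangle-\|A'\|_F^2/(4N)$. By (6) and Markov's inequality, $\log\mathbb E_\nu e^f\le o(\Delta)$. So (3) proves the claim for $A'$. Finally $\|W\|_{\rm op}\le3P$, and (5) gives $\mathbb E_{\tilde Q}\|A-A'\|_*\le kLe^{-k}$ for large $C'$. The product of these bounds tends to zero because $k\gg\log P$. ∎

**Lemma 2.** *Let $\zeta_j$ be $(1-o(1))P$ independent standard normals, and let $f$ be continuous on $[0,1]$. Then*

$$\sum_{\zeta_j^2\ge2L-\ell^2}\log(1+\omega(\zeta_j))=O(k\ell^2/L),\qquad \sum_j(\zeta_j^2-2L)_+=O(k),$$

$$\sum_{\zeta_j^2<2L-\ell^2}\omega(\zeta_j)f\big(\zeta_j^2/(2L)\big)=k\,\mathbb E[f(U^2);|U|<1]+o(k).$$

*Proof.* The standard normal density multiplied by $\omega$ is $\pi/(1-\pi)$ times the $\mathcal N(0,1+\sigma_1^2)$ density. This gives the mean of the last sum, whose variance is $O(k)$ because its terms are bounded. It also bounds the mean of the first sum over $|\zeta_j^2-2L|\le\ell^2$, a region of length $O(\ell^2/t)$. The rest of the first sum has mean $O(kLe^{-\ell^2/2})$. The second bound follows from $\mathbb P(\zeta_j^2>z)\le e^{-z/2}$. ∎

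### B.2 The structure of competitive fits

Let $\mathcal Q_C$ be the set of regular $Q$ with $T(Q)\le CkL$ and $K(Q)\le C\Delta$. This set does not depend on $H$. With $\eta=\ell^{-1/4}$, define

$$\mathcal F=\{j\notin\mathcal S:\alpha_j>\eta\},\quad \mathcal D=\{j\notin\mathcal S:\alpha_j\le\eta\},\quad \mathcal P=\{j\notin\mathcal S:g_j^2\ge2L-\ell^2\},$$

$$h=h(Q)=\frac1k\sum_{\mathcal F}\alpha_j,\qquad s=s(Q)=\frac{\mathbb E_Q\|\beta_{\mathcal D}\|^2}{2kL}.$$

**Lemma 3.** *Uniformly on $\mathcal Q_C$, the numbers $h,s$ are bounded and the following hold.*

*(i) $\sum_{\mathcal S}|\alpha_j-\mathbf 1\{|\beta_j^*|>t\}|=o(k)$ and $\mathbb E_Q\|\beta_{\mathcal S}-\beta^>\|^2=o(kL)$.*

*(ii) $\sum_{\mathcal F}\alpha_j|\mu_j^2-2L|=o(kL)$ and $\sum_{\mathcal F\setminus\mathcal P}\alpha_j=O(\Delta/\ell^2)$.*

*(iii) Each of $\mathbb E_Q\|\beta_B\|^2$, $\langle g,m_B\rangle$ and $\sum_B\alpha_jg_j^2$ equals $2kL(h+o(1))$ for $B=\mathcal F$, and $2kL(s+o(1))$ for $B=\mathcal D$.*

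*(iv) $m_{\mathcal D}^TWm_{\mathcal D}=o(\Delta)$.*

*Proof.* Since $\mathbb E\sum_j\rho_j=k$, applying (3) to the model size gives $\sum_j\alpha_j\le K+2\sum_j\rho_j=O(\Delta)$. Also

$$K_j\ge\mathrm{kl}(\alpha_j\|\rho_j)+\tfrac12\alpha_j(\mu_j-\kappa u_j)^2 .$$

Using $u_j-\mu_j=(\kappa u_j-\mu_j)/\kappa+\mu_j/\sigma_1^2$ yields

$$\sum_j\alpha_j\big[(\mu_j-u_j)^2+\tau_j^2\big]=O(\Delta)=o(kL). \tag{7}$$

(i) Put $Y_j=\mathbf 1\{\beta_j\ne0\}$ and $Y_j^*=\mathbf 1\{|\beta_j^*|>t\}$, and fix a small $\delta>0$. All but $C\delta k$ indices in $\mathcal S$ have $\big||\beta_j^*|-t\big|\ge2\delta t$ and $|g_j|\le\delta t$. For these indices,

$$R_j(Y_j\ne Y_j^*)\le e^{-\delta L}. \tag{8}$$

By (3), their probabilities $Q_j(Y_j\neq Y_j^*)$ sum to $O(\Delta/(\delta L))=o(k)$. Letting $\delta\downarrow0$ proves the first claim. For the second, write

$$\beta_j-\beta_j^>=Y_j(\beta_j-u_j)+Y_jg_j+(Y_j-Y_j^*)\beta_j^*.$$

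The three terms are controlled by (7), by $\|g_{\mathcal S}\|^2=O(k)$, and by Cauchy–Schwarz with $\sum_j(\beta_j^*)^4=O(kL^2)$.

(ii) and (iii). On null coordinates $u_j=g_j$. So (7) and Cauchy–Schwarz show that the three quantities in (iii) agree up to $o(kL)$, and that $\sum_{\mathcal F}\alpha_j|\mu_j^2-g_j^2|=o(kL)$. For $j\in\mathcal F$,

$$K_j\ge\alpha_j\log\frac{\alpha_j}{e\rho_j}\ge\alpha_j\big[L-g_j^2/2-\log(e/\eta)\big].$$

This proves the second part of (ii). With Lemma 2 it also gives

$$\sum_{\mathcal F}\alpha_j|g_j^2-2L|\le O(\Delta)+2kh\log(e/\eta).$$

Since $\sum_{\mathcal F}\alpha_jg_j^2\le CkL$, it follows that $h$ is bounded and that this sum is $o(kL)$. The remaining claims follow.

(iv) I use the matrix deviation inequality [16]. For a bounded set $\mathcal T\subset\mathbb R^P$ and $\zeta\sim\mathcal N(0,I_P)$, it states that

$$\mathbb E_H\sup_{z\in\mathcal T}\Big|\|Hz\|-\sqrt{1-1/N}\,\|z\|\Big|\le\frac C{\sqrt N}\,\mathbb E_\zeta\sup_{z\in\mathcal T}|\langle\zeta,z\rangle|.$$

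Take $\mathcal T=\{m_{\mathcal D}:Q\in\mathcal Q_C\}$, which has squared radius at most $C\eta kL$. On the null coordinates, the law of $\beta_{\mathcal D}$ has divergence from $R$ at most $K+\sum_{j\notin\mathcal S}\log(1+\omega(g_j))=O(\Delta)$. With $\lambda^2=\Delta/(kL)$, inequality (3) gives

$$\lambda|\langle\zeta,m_{\mathcal D}\rangle|\le O(\Delta)+\log\mathbb E_R\Big[2\cosh(\lambda\langle\zeta,\beta_{\mathcal S^c}\rangle)\,e^{-\lambda^2\|\beta_{\mathcal S^c}\|^2/2}\Big].$$

The last term does not depend on $Q$, and its mean over $\zeta$ is at most $\log 2$. Hence $\mathbb E_\zeta\sup_{\mathcal T}|\langle\zeta,z\rangle|=O(\sqrt{\Delta kL})$. Factoring a difference of squares gives

$$\sup_{\mathcal T}|z^TWz|=O\Big(\sqrt{\eta kL}\sqrt{\Delta kL/N}+\Delta kL/N\Big)=o(\Delta).\qquad∎$$

Note that $\langle g_{\mathcal S},w\rangle=O(k\sqrt L)$, and that $\mathrm{KL}(Q\|\Pi)$ differs from $K(Q)+\langle g,w\rangle-\frac12\mathbb E_Q\|x\|^2$ by a term free of $Q$. Lemma 3 and (4) therefore give, uniformly on $\mathcal Q_C$,

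$$\mathcal E_0(Q)=c_R-K(Q)-2kD(h+s)^2-\tfrac12w^TWw+o(\Delta), \tag{9}$$

$$\mathrm{KL}(Q\|\Pi)=c_\Pi+kL(h+s)+o(kL), \tag{10}$$

where $c_\Pi$ does not depend on $Q$.

Define a baseline $Q^0$ with factor $\mathcal N(\kappa u_j,\kappa)$ if $j\in\mathcal S$ and $\rho_j>1/2$, and $\delta_0$ otherwise. It is regular, belongs to both schemes, and has $T(Q^0)+\mathrm{KL}(Q^0\|\Pi)\le CkL$. Each coordinate in $\mathcal S$ contributes at most $\log2$ to $K(Q^0)$, and by (8) they contribute $o(k)$ in total. By Lemma 2, the null coordinates contribute $kI(0)+o(k)$. Thus $Q^0\in\mathcal Q_C$. Its error $w$ is independent of $H$, so $w^TWw=O(kL/\sqrt N)$, and

$$\mathcal E_0(Q^0)=c_R-kI(0)+o(\Delta). \tag{11}$$

**Lemma 4.** *For some $C$, all maximizers of both schemes lie in $\mathcal Q_C$ with probability tending to one.*

*Proof.* A maximizer satisfies $\mathcal E_0(Q)\ge\mathcal E_b(Q)\ge\mathcal E_b(Q^0)\ge c_R-C\Delta$. The posterior averages to the prior, so $\Pi_y(\|\beta\|^2\le4\theta kL)\to1$. Restricting the integral in (4) to this set and using (6) with $A=xx^T$ gives $\log Z\le c_R+C\Delta$. Hence

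$$\mathrm{KL}(Q\|\Pi_y)=\log Z-\mathcal E_0(Q)\le C\Delta .$$

Suppose $D\le1$. The mean of $\int e^{\|\beta\|^2/(4\sigma_1^2)}d\Pi_y$ is $(1+\pi(\sqrt2-1))^P\le e^k$. Markov's inequality and (3) give $T(Q)\le CkL$.

Suppose $D>1$. Given $\beta^*$, we have $y\sim\mathcal N(0,(1+\|\beta^*\|^2/N)I_N)$. Since $\sqrt N=o(kL)$, the event $B=\{\|y\|^2\le N+4\theta kL\}$ has probability tending to one. For fixed $C_1\ge8\theta$, the bound $\mathbb P(\chi_N^2\le N(1-z))\le e^{-Nz^2/4}$ with $z=C_1kL/(3N)$ gives

$$\mathbb E\big[\mathbf 1_B\,\Pi_y(\|\beta\|^2>C_1kL)\big]=\mathbb P\big(B,\ \|\beta^*\|^2>C_1kL\big)\le e^{-C_1^2\Delta/72}.$$

For large $C_1$, Markov's inequality and (3) imply $Q(\|\beta\|^2>C_1kL)\le1/2$. Chebyshev's inequality and (5) then give $T(Q)\le2C_1kL$.

In both cases, (4) gives $K(Q)\le C\Delta-\frac12\mathbb E_Qx^TWx$. Lemma 1 with $\nu=R$ and $A=2xx^T$ bounds the right side by $K(Q)/2+C\Delta$. Since $K(Q)$ is finite, $K(Q)\le C\Delta$. ∎

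### B.3 An upper bound on the ELBo

Set $c_b=c_R-2bkLc_\Pi/N+kD(a-b)^2$. Let $J_b'$ be $J_b$ with $\ell$ replaced by $\ell'=\ell-3\log\ell$.

**Lemma 5.** *Uniformly on $\mathcal Q_C$, $\ \mathcal E_b(Q)\le c_b-kJ_b'(h(Q),s(Q))+o(\Delta)$.*

*Proof.* Extend $Q$ to $\tilde Q$ by labeling each nonzero null coordinate "frozen" or "diffuse" according to whether it lies in $\mathcal F$ or $\mathcal D$. Then $\beta_{\mathcal D}$ is a function of the labeled sample alone, which lets one reference law serve every $Q$.

Fix $\lambda\in\mathbb R$. Put $f_j=\min(g_j^2/(2L),1)$, and let $\gamma_j=L/\ell^3$ on $\mathcal P$ and $\gamma_j=1/\ell$ elsewhere. Define a product law $\nu$ with $\nu_j=R_j$ on $\mathcal S$. A null coordinate is zero, diffuse or frozen with weights

$$1-\rho_j,\qquad\rho_je^{\lambda f_j},\qquad\rho_j\gamma_j,$$

divided by their sum $z_j$. When nonzero, it has law $\mathcal N(\kappa g_j,\kappa)$. We have $\rho_j\le\log(1+\omega(g_j))$, and $\rho_j\sim\omega(g_j)$ uniformly off $\mathcal P$. So Lemma 2 gives

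$$\sum_{j\notin\mathcal S}\log z_j\le\sum_{j\notin\mathcal S}\rho_j(e^{\lambda f_j}-1+\gamma_j)=kM(\lambda)+o(k).$$

Lemmas 2 and 3 give $\sum_{\mathcal D}\alpha_jf_j=ks+o(k)$ and $\sum_{\mathcal F}\alpha_j\log\gamma_j\ge k\ell'h-O(\Delta/\ell)$. Therefore

$$\begin{aligned}\mathrm{KL}(\tilde Q\|\nu)&=K(Q)+\sum_{j\notin\mathcal S}\log z_j-\lambda\sum_{\mathcal D}\alpha_jf_j-\sum_{\mathcal F}\alpha_j\log\gamma_j\\&\le K(Q)-k\big[\lambda s-M(\lambda)+\ell'h\big]+o(\Delta).\end{aligned}$$

Apply Lemma 1 with

$$A=xx^T-\beta_{\mathcal D}\beta_{\mathcal D}^T-\beta^<(\beta^<)^T.$$

Its mean is $ww^T-m_{\mathcal D}m_{\mathcal D}^T-\beta^<(\beta^<)^T+\mathrm{diag}(v_{\mathcal D^c})$. The last three terms each pair with $W$ to give $o(\Delta)$. This follows from Lemma 3(iv), from the independence of $\beta^<$ and $H$, and from $\max_j|W_{jj}|=O(\sqrt{(\log P)/N})$, respectively. Next,

$$\|A\|_F^2=\|x\|^4-\|\beta_{\mathcal D}\|^4+\|\beta^<\|^4-2\langle x,\beta^<\rangle^2.$$

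By (5) and Lemma 3, $\|A\|_F^2/(2kL)^2$ is within $o(1)$ of $(a+h+s)^2-s^2-a^2$ with $Q$-probability $1-o(1)$, uniformly. It is also bounded on the truncation event of Lemma 1. Hence

$$-\tfrac12w^TWw\le K(Q)-k\big[\lambda s-M(\lambda)+\ell'h\big]+kD\big[(a+h+s)^2-s^2-a^2\big]+o(\Delta).$$

Substituting into (9) cancels $K(Q)$. Using (10) as well gives the claim with $\lambda s-M(\lambda)$ in place of $I(s)$. By Dini's theorem, maxima over finitely many $\lambda$ approximate $I$ uniformly on bounded intervals, which completes the proof. ∎

### B.4 A matching construction

**Lemma 6.** *Fix $h,s\ge0$, and assume $\ell=O(D)$ if $h>0$. There is a $Q$ of the form (2) with $\mathcal E_b(Q)\ge c_b-kJ_b(h,s)-o(\Delta)$. If $s=0$, it belongs to the naive scheme.*

*Proof.* Start from $Q^0$. Its residual $r_0=y-G\,\mathbb E_{Q^0}\beta$ is independent of the null columns of $G$, given $\beta^*$. By Lemma 3(i),

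$$\|r_0\|^2=\big(\|\varepsilon\|-\langle g,w\rangle/\sqrt N\big)^2+\|Hw\|^2=N+2akL+o(kL)+O(\sqrt N). \tag{12}$$

*Frozen variables.* Skip this step if $h=0$. Otherwise $k=o(\Delta)$ and $k\ell=O(\Delta)$. Reserve $n=\lfloor hk\rfloor$ disjoint groups of $\lfloor e^L/\ell\rfloor$ null columns, which uses $o(P)$ columns. As in [14], choose from group $i$ the column $j$ maximizing $|G_j^Tr_{i-1}|$. Give it the factor $\mathcal N(\mu_j,1)$ with $\mu_j=G_j^Tr_{i-1}$, and set $r_i=r_{i-1}-\mu_jG_j$. Then

$$\|r_i\|^2=\|r_{i-1}\|^2(1-z_i),\qquad z_i=(2-X_{jj})\,\xi_i/N,$$

where $\xi_i=N\mu_j^2/\|r_{i-1}\|^2$ is distributed as the maximum of $\lfloor e^L/\ell\rfloor$ independent $\chi_1^2$ variables.

Gaussian tail bounds give $\mathbb E|\xi_i-(2L-\ell)|=O(\log\ell)$ and $\mathbb E\xi_i^2=O(L^2)$. Thus $N\sum z_i=hk(2L-\ell)+o(\Delta)$, while $N\sum z_i^2$ and $N(\sum z_i)^3$ are $o(\Delta)$. Expanding $\prod(1-z_i)$ to second order and using (12),

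$$\tfrac12(\|r_0\|^2-\|r_n\|^2)=hk(L-\ell/2)+kD(2ah-h^2)+o(\Delta).$$

The divergence from $\Pi$ increases by $n(L+\log\sigma_1)+O(k)=hk(L+\ell/2)+O(k)$. The new variances cost $O(k)$. So $\mathcal E_0$ changes by

$$kD(2ah-h^2)-k\ell h+o(\Delta). \tag{13}$$

*Diffuse variables.* Skip this step if $s=0$. Let $r$ be the current residual, which satisfies (12) with $a-h$ in place of $a$. For the $(1-o(1))P$ unreserved null columns, the variables $\zeta_j=\sqrt N\,G_j^Tr/\|r\|$ are independent standard normals. Choose $\lambda$ with $M'(\lambda)=s$. For those $j$ with $\zeta_j^2<2L-\ell^2$, set

$$\alpha_j=\omega(\zeta_j)e^{\lambda\zeta_j^2/(2L)},\qquad\mu_j=\kappa\zeta_j,\qquad\tau_j^2=\kappa .$$

Let $m'$ be the mean vector of these factors, and let sums run over them. By Lemma 2, both $\langle\zeta,m'\rangle$ and $\sum\mathbb E\beta_j^2$ equal $2kL(s+o(1))$. Since $\max\alpha_j\le Ce^{-\ell^2/2}=o(1/L)$, we have $\|m'\|^2=o(k)$. The parts of the columns orthogonal to $r$ are independent of $m'$, so $\|Gm'\|^2=\langle\zeta,m'\rangle^2/N+o(k)$. Up to $o(\Delta)$, the change in $\mathcal E_0$ is therefore

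$$\Big(\frac{\|r\|}{\sqrt N}-1\Big)\langle\zeta,m'\rangle-\frac{\langle\zeta,m'\rangle^2}{2N}+\sum\Big[\zeta_jm_j'-\tfrac12\mathbb E\beta_j^2-\mathrm{KL}(Q_j\|\Pi_j)+\mathrm{KL}(\delta_0\|\Pi_j)\Big].$$

Completing the square shows that each bracket equals

$$\alpha_j\log\frac{\omega(\zeta_j)}{\alpha_j}-(1-\alpha_j)\log(1-\alpha_j)=\alpha_j\Big(1-\frac{\lambda\zeta_j^2}{2L}+o(1)\Big).$$

By Lemma 2 the brackets sum to $k[I(0)+M(\lambda)-\lambda s+o(1)]$. So the change is

$$2kD\big[(a-h)s-s^2\big]+k\big[I(0)-I(s)\big]+o(\Delta). \tag{14}$$

Adding (11), (13) and (14) proves the lemma for $b=0$. The same calculations show that the two steps increase $\mathrm{KL}(Q\|\Pi)$ by $kL(h+s+o(1))$. Together with (10) for $Q^0$, this proves it for every $b$. ∎

### B.5 Identifying the maximizers

It suffices to argue along subsequences on which $D$ and $\ell/(1+D)$ converge in $[0,\infty]$. Let $Q$ be a maximizer, so that $Q\in\mathcal Q_C$ by Lemma 4. In the naive scheme $s(Q)=0$, and the minimizations below are restricted to $s=0$. In both schemes $(h_*,s_*)\in[0,a]^2$, because $J_b$ increases in each variable beyond $a$.

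If $\ell/(1+D)\to\varrho<\infty$, then $J_b/(1+D)$ and $J_b'/(1+D)$ converge locally uniformly to the strictly convex function $(a-b-h-s)^2+s^2+\varrho h$. Apply Lemma 6 at its minimizer. Lemma 5 then forces $(h(Q),s(Q))$ to converge to that point, as does $(h_*,s_*)$.

If $\ell/(1+D)\to\infty$, comparison of Lemma 5 with Lemma 6 at $(0,0)$ gives $h(Q)\to0$, and $h_*=0$ eventually. The function $J_b(0,s)/(1+D)$ has a continuous, strictly convex limit, and the same argument identifies $s(Q)$. In both cases,

$$h(Q)=h_*+o(1),\qquad s(Q)=s_*+o(1). \tag{15}$$

It remains to exclude intermediate inclusion probabilities, by showing that

$$\sum_{\mathcal F}\alpha_j(1-\alpha_j)=o(k). \tag{16}$$

This is immediate for the naive scheme and in the second case. So consider the mixture scheme with $\ell=O(D)$. Let $\mathcal I=\{j\in\mathcal F:\alpha_j<1-\eta,\ \mu_j^2\ge L\}$. By Lemma 3(ii), the sum in (16) is at most $|\mathcal I|+o(k)$.

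The Hessian of $\mathcal E_b$ in $(\alpha_j)_{j\in\mathcal I}$ is negative semidefinite at $Q$. Its off-diagonal entries are $-\mu_iX_{ij}\mu_j$, and its diagonal entries are $-\sigma_e^2/(\alpha_j(1-\alpha_j))$. So $X_{\mathcal I\mathcal I}$, with its diagonal removed, has no eigenvalue below $-4/(\eta L)$.

Suppose $|\mathcal I|\ge2n$, where $n=\lceil\delta k\rceil$ and $\delta>0$ is fixed. Choose disjoint $B_1,B_2\subset\mathcal I$ of size $n$. The principal submatrix on $B_1\cup B_2$ obeys the same eigenvalue bound and has trace zero. Its nuclear norm is therefore at most $16n/(\eta L)$, and so is that of its block:

$$\|G_{B_1}^TG_{B_2}\|_*\le16n/(\eta L). \tag{17}$$

On the other hand, write $G_{B_1}=V(G_{B_1}^TG_{B_1})^{1/2}$, where $V$ has orthonormal columns. The singular values of $G_{B_1}$ are at least $1/2$. So the left side of (17) is at least $\|\Gamma\|_*/(2\sqrt N)$, where $\Gamma=\sqrt N\,V^TG_{B_2}$.

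For fixed $B_1,B_2$, the matrix $\Gamma$ is $n\times n$ standard Gaussian. Hence $\mathbb E\|\Gamma\|_*\ge(\mathbb E\|\Gamma\|_F)^2/\mathbb E\|\Gamma\|_{\rm op}\ge n^{3/2}/C$. The nuclear norm is $\sqrt n$-Lipschitz, so it falls below half its mean with probability at most $e^{-n^2/C}$. There are at most $P^{2n}$ pairs of sets and $n\gg\log P$, so the lower bound holds for all pairs at once.

Now (17) implies $\delta D\le C\eta^{-2}=C\sqrt\ell$, which contradicts $\ell=O(D)$. Thus $|\mathcal I|=o(k)$, proving (16).

By (16) and Lemma 3(ii), $\|m_{\mathcal F}\|^2=2kL(h+o(1))$. Also $\|m_{\mathcal D}\|^2\le\eta T(Q)=o(kL)$. Lemma 3(i), Lemma 3(iii) and (15) now give the formulas for the squared error and the variance. They also give

$$\|m-\beta^>\|^2=2kL(h_*+o(1)). \tag{18}$$

Finally, $|\alpha_j-\mathbf 1\{\alpha_j>c\}|\le\alpha_j(1-\alpha_j)/\min(c,1-c)$, so (15) and (16) give the number of false discoveries. ∎

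## Appendix C. Proof of Theorem 2

**Risk, variance and false discoveries.** Let $\tilde\beta$ be a posterior draw. Given the data, $\tilde\beta$ and $\beta^*$ are independent and identically distributed. Taking $b=a$ in (18) gives an estimator within squared distance $o(kL)$ of $\beta^>$, and hence also of $\tilde\beta^>$. So

$$\|\tilde\beta^>-\beta^>\|^2=o(kL). \tag{19}$$

Let $n_\cap$ be the size of the intersection of the supports of $\tilde\beta^<$ and $\beta^<$. Fix $\delta>0$, let $B_j=\{0<|\beta_j^*|\le(1-\delta)t\}$, and put $p_j=\mathbb P(B_j\mid G,y,\beta^*_{-j})$. Conditional independence and Jensen's inequality give

$$\mathbb En_\cap\le C\delta k+\sum_j\mathbb Ep_j^2=C\delta k+\sum_j\mathbb E[p_j;B_j].$$

Bounding the likelihood ratio against $\beta_j=0$ by its maximum gives

$$p_j\le\min\Big\{1,\ 2\pi\exp\Big(\tfrac12X_{jj}\big(\beta_j^*+G_j^T\varepsilon/X_{jj}\big)^2\Big)\Big\}.$$

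Given $B_j$, this tends to zero in probability. Hence $\mathbb En_\cap=o(k)$, and

$$|\langle\tilde\beta^<,\beta^<\rangle|\le2Ln_\cap=o(kL). \tag{20}$$

Since $\|\beta^*\|^2/(kL)$ has bounded second moment, (19) and (20) also hold in mean. By Jensen's inequality and (19), the posterior mean of $\tilde\beta^>$ is within mean squared distance $o(kL)$ of $\beta^>$. The posterior mean of $\tilde\beta^<$ has mean squared norm $\mathbb E\langle\tilde\beta^<,\beta^<\rangle=o(kL)$. Therefore $\|\mathbb E_{\Pi_y}\beta-\beta^*\|^2/(2kL)\to a$ in $L^1$. Taking the conditional expectation given the data shows that the normalized total posterior variance also tends to $a$.

A null coordinate with inclusion probability above $c$ has posterior probability above $c/2$ of lying in the support of $\tilde\beta^>$, or of lying in that of $\tilde\beta^<$. The expected number of the first kind is at most $\mathbb E\|\tilde\beta^>-\beta^>\|^2/(cL)$. That of the second kind is at most $4\mathbb En_\cap/c^2$. Both are $o(k)$.

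**The divergence.** For $b=0$, Lemmas 5 and 6, applied along the subsequences of Appendix B.5, show that the maximum of $\mathcal E_0$ is $c_R+kDa^2-kJ_0(h_*,s_*)+o(\Delta)$. It remains to prove

$$\log Z=c_R+kDa^2+o(\Delta). \tag{21}$$

*Upper bound.* For $x=\tilde\beta-\beta^*$, (19) and (20) give $\|x\|^2=4akL+o(kL)$ and $\langle x,\beta^<\rangle=-2akL+o(kL)$. This vector is $Ck$-sparse, so $\|Gx\|^2\sim\|x\|^2$. Both $\|\varepsilon\|^2$ and $\|\varepsilon-Gx\|^2=\|y-G\tilde\beta\|^2$ have the $\chi_N^2$ distribution. Expanding their difference gives $\langle g,x\rangle=2akL+o(kL)+O(\sqrt N)$.

Hence, for fixed $\delta>0$, the posterior puts mass tending to one on the set where

$$\big|\|x\|^2-4akL\big|\le\delta kL,\quad|\langle x,\beta^<\rangle+2akL|\le\delta kL,\quad|\langle g,x\rangle-2akL|\le\delta\sqrt{N\Delta}.$$

This set does not depend on $H$. On it, with $A=xx^T-\beta^<(\beta^<)^T$,

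$$F(x)\le-2kDa^2-\tfrac12\langle W,A\rangle+C\delta\Delta,\qquad\|A\|_F^2/(4N)\le3kDa^2+C\delta\Delta .$$

By (4), (6) and Markov's inequality, $\log Z\le c_R+kDa^2+C\delta\Delta$.

*Lower bound.* I compare with a model that treats the undetectable effects as noise. Form $\Pi'$ from $\Pi$ by moving, in each coordinate, a fraction $1-\delta$ of the slab mass on $[-(1-\delta)t,(1-\delta)t]$ to the spike. Put $\sigma^2=1+2akL/N$ and

$$Z'=\sigma^{-N}\int e^{-\|y-G\beta\|^2/(2\sigma^2)}d\Pi'.$$

Up to a common constant, $Z$ is the true density of $y$ given $G$, and $Z'$ is another density. So $\mathbb E[Z'/Z]=1$ and $\log Z\ge\log Z'-O(1)$. Applying (3) to $Z'$ with $Q^0$ gives

$$\log Z'\ge\mathcal E_0(Q^0)-\frac N2\log\sigma^2+\frac{1-\sigma^{-2}}2\,\mathbb E_{Q^0}\|y-G\beta\|^2+\mathbb E_{Q^0}\log\frac{d\Pi'}{d\Pi}.$$

Since $\mathbb E_{Q^0}\|y-G\beta\|^2=\|r_0\|^2+O(k)$, (12) shows that the two middle terms sum to $kDa^2+o(\Delta)$.

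In the last term, the $P-O(k)$ zero coordinates contribute $k(1-\delta)\mathbb P(|U|\le1-\delta)+o(k)$. Every nonzero factor of $Q^0$ has $|u_j|>t$, so it puts mass $o(1)$ on the modified interval. These factors contribute $o(k)$ in total. The last term is therefore at least $kI(0)-C\delta k$.

By (11), $\log Z\ge c_R+kDa^2-C\delta\Delta$. Letting $\delta\downarrow0$ in both bounds proves (21). ∎
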